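# Nonparametric autoregression under dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y_t=m(Y_{t-1})+\varepsilon_t$ and $C_t=r(C_{t-1})+\eta_t$ be nonnegative stationary processes, of which only $\min(Y_t,C_t)$ and the indicator of $Y_t\le C_t$ are observed. The pairs $(\varepsilon_t,\eta_t)$ are i.i.d., but their two components may be dependent, so that the censoring is informative. Without serial dependence the law of $Y_t$ is not identifiable. We assume that the unknown functions $m$ and $r$ are smooth bijections of $[0,\infty)$ with slopes in $(0,1)$, and that the unknown error density is smooth and positive on the closed quadrant. We prove that the law of four consecutive observations then determines $m$, $r$ and the joint error distribution. No covariate, copula family or completeness condition is needed. Under uniform versions of these assumptions, with a joint error survival function of smoothness $s\ge4$, the minimax rate for estimating that function on a compact square is $n^{-s/(2s+2)}$, up to logarithmic factors. The upper bound carries over to the conditional distribution of $Y_{t+1}$ given $Y_t$ on compact sets away from zero. The main tool is a stability inequality for a nonlinear system of Volterra equations.

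KEY WORDS: Competing risks, dependent censoring, identifiability, minimax rate, nonlinear autoregression, synthetic data, Volterra equation.

## 1 Introduction

The way in which a time series $(Y_t)$ depends on its past is commonly described by functions of the form
$$\mathbb E(\phi(Y_{t+1})\mid Y_t=x),\tag{1.1}$$
which include conditional moments and the conditional distribution function. Under right censoring the data reduce to $Z_t=\min(Y_t,C_t)$ and $\delta_t=\mathbf 1(Y_t\le C_t)$. El Ghouch and Van Keilegom (2008) developed nonparametric regression for such data when both the response and the censoring variable are serially dependent, and they proposed (1.1) as an application. Their method extends the synthetic data of Koul et al. (1981) and Fan and Gijbels (1994). It requires the response and the censoring variable to be conditionally independent.

For i.i.d. data this requirement can neither be checked nor simply dropped (Tsiatis, 1975; Peterson, 1976). One remedy is to restrict the copula of $(Y,C)$. It is known in Zheng and Klein (1995), parametric with parametric margins in Czado and Van Keilegom (2023), and Archimedean, with the help of an excluded covariate, in Tedesco (2026). Another remedy is outside information. This can take the form of covariates that shift the two risks separately (Heckman and Honoré, 1989; Lee and Lewbel, 2013), repeated spells in a mixed proportional hazards model (Abbring and van den Berg, 2003), or proxies (Ying, 2022).

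In this paper we show that serial dependence can supply the missing information. We study the model
$$Y_t=m(Y_{t-1})+\varepsilon_t,\qquad C_t=r(C_{t-1})+\eta_t,\tag{1.2}$$
in which $m$, $r$ and the joint law of the nonnegative errors are unknown. We assume that $m$ and $r$ are smooth bijections of $[0,\infty)$ with slopes in $(0,1)$, and that the error density is smooth and positive up to the boundary of the quadrant.

Section 3 proves that the whole model is then identified, and with it the function (1.1) and the joint law of $(Y_t,C_t)$. This remains true if one of $m,r$ is zero, and fails if both are. Under uniform versions of the assumptions, Sections 4 and 5 determine the minimax rate for the joint error survival function on a compact square, up to logarithmic factors. It is the usual rate for a bivariate *density* of the same smoothness.

If $(Y_{t-1},C_{t-1})$ were observed, it would act as a covariate, and the problem would be close to that of Heckman and Honoré. The difficulty is that one coordinate is always missing, and that its law depends on the unknown error distribution. Parametric models with lagged latent variables were estimated by Zeger and Brookmeyer (1986) and, for the minimum of supply and demand, by Laroque and Salanié (1993). Plevrakis (2021) treats censored linear dynamics. Hu and Shum (2012) identify Markov models with a hidden state under injectivity conditions on certain integral operators. We impose no condition of that kind.

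Three ingredients of our argument are classical:

- With one-sided errors, a regression function can be read from the edge of the support (Davis and McCormick, 1989; Reiß and Selk, 2017).
- Deconvolution of a density with a jump at zero leads to a Volterra equation of the second kind (see van Es et al., 1998).
- The estimator is of minimum distance type (Wolfowitz, 1957).

The new step deals with the fact that the kernels of our Volterra equations are themselves unknown. We show that the error in the survival function on a square of side $\ell$ is at most a multiple of $\ell$ times the error on a smaller square, plus the error in the data. For small $\ell$ this is a contraction, and for larger $\ell$ it is an induction step. The resulting inequality is proved in the Appendix, and it yields both identification and the upper bound.

## 2 Transformation of the data

Put $X_t=(Y_t,C_t)$, $\xi_t=(\varepsilon_t,\eta_t)$ and $O_t=(Z_t,\delta_t)$. The process $(X_t)$ is a stationary solution of (1.2) in $[0,\infty)^2$. The $\xi_t$ are i.i.d., and $\xi_t$ is independent of $\mathcal F_{t-1}=\sigma(X_i,\ i<t)$. They have a density $f$ that vanishes outside $[0,\infty)^2$, distribution function $F$, margins $F_1,F_2$, and survival function $S(e,v)=P(\varepsilon_t>e,\eta_t>v)$. We write $\theta=(m,r,F)$. Identification will be proved under the following conditions.

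**Assumption (H).**

(H1) $m$ and $r$ are three times continuously differentiable bijections of $[0,\infty)$, with derivatives in $(0,1)$.

(H2) $S$ is four times continuously differentiable on $[0,\infty)^2$, and $f=\partial_1\partial_2S$ is positive there.

For rates we fix $s\ge4$, $L>0$ and $M\ge2$, and let $\Theta$ be the set of all $\theta$ that satisfy Assumption (A). The $\mathcal C^s$ norm bounds all derivatives of order less than $s$, and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest ones.

**Assumption (A).**

(A1) $m(0)=r(0)=0$, the derivatives $m',r'$ lie in $[1/M,1-1/M]$, and the second and third derivatives are bounded by $M$.

(A2) The $\mathcal C^s$ norm of $S$ on $[0,\infty)^2$ is at most $M$, $f\ge1/M$ on $[0,3L]^2$, and $\mathbb E(\varepsilon_t+\eta_t)\le M$.

Under (A), contraction gives a unique stationary solution, and $\mathbb E(Y_t+C_t)\le M^2$. Ties have probability zero under either assumption.

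We work with blocks $(O_{-1},O_0,O_1,O_2)$. For $0<b\le L/8$ define
$$A_1=\{\delta_{-1}=0,\ Z_{-1}\le b,\ \delta_0=1,\ b\le Z_0\le2b\},$$
and define $A_2$ in the same way with $\delta_{-1}=1$ and $\delta_0=0$. Introduce the unobserved gap $G=r(C_0)-r(Z_0)$ on $A_1$, and $G=m(Y_0)-m(Z_0)$ on $A_2$. Then
$$X_1=(m(Z_0),r(Z_0))+W,\qquad X_2=(m(Y_1),r(C_1))+\xi_2,\tag{2.1}$$
where $W=\xi_1+(0,G)$ on $A_1$ and $W=\xi_1+(G,0)$ on $A_2$. The change of cause between times $-1$ and $0$ makes the law of $G$ regular, uniformly in $b$.

**Lemma 2.1** *Assume (H) or (A). Under (A), the bounds below are uniform over $\Theta$.*

*(i) The subdensity of $(Z_0,Z_1)$ on $\{\delta_0=\delta_1=1\}$ vanishes at $(x,z)$ if $z<m(x)$. For each $a>0$ it is bounded away from zero on $\{a\le x\le2L,\ m(x)<z\le2L\}$. The same holds with $r$ on $\{\delta_0=\delta_1=0\}$.*

*(ii) The subdensity of $(Z_0,G)$ on $A_j$ has the form $\omega_j(x)\gamma_{jx}(g)$, with $\omega_j$ nondecreasing. For $x\in[b,2b]$ and $g\in[0,2L]$,*
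$$\gamma_{jx}(0)\ge1/M_1,\qquad \gamma_{jx}(g)+|\gamma_{jx}'(g)|\le M_1,\tag{2.2}$$
$$1/M_2\le\omega_j(x)\le1,\qquad \mathrm{TV}_x\,\gamma_{jx}(0)+\mathrm{TV}_x\,\gamma'_{jx}(g)\le M_2.\tag{2.3}$$
*Here $\mathrm{TV}_x$ is total variation over $[b,2b]$, and $M_1$ does not depend on $b$.*

**Proof.** Choose $B\ge a$ such that $X_0\in[0,B]^2$ with probability at least $1/2$. On $[0,B]$ the slopes of $m,r$ are at most some $\lambda<1$. A fixed number of errors in $[0,(1-\lambda)a/2]^2$ therefore brings the process into $[0,a]^2$. Hence the stationary density $\mathbb Ef(y-m(Y_0),c-r(C_0))$ is bounded away from zero on $[a,3L]^2$. The lower bound in (i) follows by restricting $C_0$ and $\eta_1$ to $[2L,3L]$. The vanishing follows from $\varepsilon_1\ge0$.

For (ii) take $j=1$. Let $B_x=\{C_{-1}<Y_{-1},\ C_{-1}\le b,\ m(Y_{-1})\le x\}$ and $\omega_1(x)=P(B_x)$. Then $\omega_1(b)\ge P(C_0<Y_0\le b)$, which is bounded below by the first part. With $c=r^{-1}(r(x)+g)$,
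$$\gamma_{1x}(g)=\frac{\mathbb E\big[\mathbf 1_{B_x}f\big(x-m(Y_{-1}),\,c-r(C_{-1})\big)\big]}{\omega_1(x)\,r'(c)}.$$
On $B_x$ both arguments of $f$ are nonnegative and lie in a compact set that does not depend on $b$. They lie in $[0,2b]$ when $g=0$. This gives (2.2). As functions of $x$, the integrand and its derivative in $g$ are Lipschitz apart from one bounded jump. This gives (2.3). □

When $\delta_1\ne\delta_2$, the coordinate that is hidden at time 1 is seen at time 2, and we can run its regression backwards. Define the synthetic observation
$$X^*=(Y^*,C^*)=\begin{cases}(Z_1,\ r^{-1}(Z_2))&\text{if }\delta_1=1,\ \delta_2=0,\\ (m^{-1}(Z_2),\ Z_1)&\text{if }\delta_1=0,\ \delta_2=1,\end{cases}$$
and put $W^*=X^*-(m(Z_0),r(Z_0))$. The vector $X^*$ agrees with $X_1$ in the observed coordinate and exceeds it in the hidden one.

For $h>0$, let $\mathcal T_h(m,r)$ consist of the following functions of a block, for $j=1,2$.

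(T1) The functions
$$h^{-2}\,\mathbf 1(A_j,\ \delta_1\ne\delta_2,\ Z_0\in J,\ Y^*-C^*\in T,\ W^*\in R)\,\alpha(X^*).$$
Here $J$ and $T$ are intervals, $R\subset[0,3L/2]^2$ is an axis-parallel rectangle with sides at most $h$, and $\alpha$ is 1-Lipschitz with $|\alpha|\le1$.

(T2) The indicators of $A_j$, of $A_j\cap\{\delta_1=1,\ Z_1-m(Z_0)\le e\}$ and of $A_j\cap\{\delta_1=0,\ Z_1-r(Z_0)\le e\}$, for $0\le e\le3L/2$.

## 3 Identification of $(m,r,F)$

**Theorem 3.1** *Suppose that two stationary models (1.2) satisfy (H) and give the same law to $(O_{-1},O_0,O_1,O_2)$. Then they have the same $m$, $r$ and $F$, and the same law of the process $(Y_t,C_t)$.*

**Proof.** By Lemma 2.1(i), applied for all $a$ and $L$, the models have the same $m$ and $r$. Fix $L$. By (H) and Lemma 2.1(ii), Assumption (B) of the Appendix holds with a constant $M$ that does not depend on $b$. Choose $b$ as in Theorem 6.1. The discrepancy $d$ in that theorem is zero for every $h$. Letting $h\to0$ shows that the survival functions agree on $[0,L]^2$, and $L$ is arbitrary.

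Finally, the chain reaches every neighbourhood of the origin from every state, and $f>0$. It is thus irreducible, so its stationary law is unique. □

In particular (1.1), which equals $\int\phi(m(x)+e)\,dF_1(e)$, is identified whenever it exists. So is the answer to the question whether the two processes are independent. The next result shows that serial dependence in one of the two series is enough.

**Theorem 3.2** *Enlarge (H1) by allowing each of $m$ and $r$ to be identically zero. In the enlarged model, $\theta$ is identified if and only if $m$ and $r$ are not both zero.*

**Proof.** The proof of Lemma 2.1(i) still applies, so $m$ and $r$ are identified. By Theorem 3.1 and symmetry, two cases remain.

Suppose that $r\equiv0$ and $m\not\equiv0$. Given $\delta_0=1$ and $Z_0=x$, the variable $Z_1$ has survival function $S(z-m(x),z)$. This identifies $S$, and hence $f$, on $\{e<v\}$. The conditional subdensity of $(Z_1,Z_2)$ on $\{\delta_1=0,\delta_2=1\}$ is
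$$(c,z)\mapsto\int_{c<y\le m^{-1}(z)}f(y-m(x),c)\,(-\partial_1S)(z-m(y),z)\,dy .$$
The kernel $-\partial_1S(z-m(y),z)$ is now known, and it is positive at the upper limit of integration. Integration by parts gives a Volterra equation of the second kind for the primitive in $y$ of $f(y-m(x),c)\mathbf 1(y>c)$. Its solution is unique, so $f$ is also identified on $\{e\ge v\}$.

If $m\equiv r\equiv0$, we are in the situation of Tsiatis (1975). Add to $f$ a small smooth function, compactly supported in $\{e>v>0\}$, whose integral over $e$ is zero for each $v$. The law of the data does not change. □

## 4 Estimation of $(m,r,F)$

In this section $\theta\in\Theta$. By Lemma 2.1, we can fix one value of $b$ for which Theorem 6.1 applies throughout $\Theta$. Fix also any $a\in(0,b/M]$, and let $\|\cdot\|_a$ be the supremum norm on $[a,2L]$. The letter $K$ denotes constants that depend only on $s,L,M,a,b$.

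From $O_1,\dots,O_n$ take $2N$ blocks of four consecutive observations, separated by gaps of length $\lceil6M\log n\rceil$, with $N\asymp n/\log n$. Put
$$\sigma=N^{-1/2}\log N,\qquad h=\sigma^{1/(s+1)},\qquad\text{so that}\quad \sigma/h=h^s .$$

The first $N$ blocks are used for the regression functions. Let $\check m(x)$ be the minimum of $2L$ and of the values $Z_1+|Z_0-x|$ over those blocks with $\delta_0=\delta_1=1$. Let $\hat m$ satisfy (A1) and minimize $\|\hat m-\check m\|_a$ up to $\sigma$. Define $\hat r$ in the same way from the blocks with $\delta_0=\delta_1=0$.

Let $P_N$ be the empirical law of the other $N$ blocks. For $\tilde\theta=(\tilde m,\tilde r,\tilde F)\in\Theta$ put
$$D(\tilde\theta)=\sup_{\varphi\in\mathcal T_h(\hat m,\hat r)}|P_N\varphi-P_{\tilde\theta}\varphi|+h^{-1}\big(\|\tilde m-\hat m\|_a+\|\tilde r-\hat r\|_a\big).$$
We take $\hat F$, with survival function $\hat S$, from a parameter that minimizes $D$ up to $h^s$. The block laws are dominated, so all minimizations can be restricted to countable dense sets, and the estimators are measurable.

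**Theorem 4.1** *With probability tending to one, uniformly over $\Theta$,*
$$\|\hat m-m\|_a+\|\hat r-r\|_a\le K\Big(\frac{\log^3n}{n}\Big)^{1/2},\qquad \sup_{[0,L]^2}|\hat S-S|\le K\Big(\frac{\log^3n}{n}\Big)^{s/(2s+2)}.$$
*The second bound also holds for the error of $\hat F_1(y-\hat m(x))$ as an estimator of $P(Y_{t+1}\le y\mid Y_t=x)$, uniformly in $a\le x\le2L$ and $y\le L$.*

We first remove the dependence between blocks. Two copies of (1.2) driven by the same errors approach each other at rate $(1-1/M)^t$. Also $\int|f(\cdot-w)-f|\le K|w|^{1/3}$. To see this for $|w|\le1$, split the integral at radius $|w|^{-1/3}$, use the smoothness of $f$ inside, and use Markov's inequality outside. Together these facts give
$$\mathbb E\,\|\mathcal L(X_t\mid\mathcal F_0)-\mathcal L(X_0)\|_{\rm TV}\le Ke^{-t/(3M)}.\tag{4.1}$$
The joint law of the blocks is therefore within $K/n$ of the product law, and we treat them as independent.

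**Lemma 4.1** *For any fixed pair $(\hat m,\hat r)$ satisfying (A1),*
$$\sup_{\varphi\in\mathcal T_h(\hat m,\hat r)}|P_N\varphi-P_\theta\varphi|\le K\sigma/h$$
*with probability tending to one, uniformly in the pair and in $\theta$.*

**Proof.** Given the past, $Z_t$ has a density bounded by $2M$. Hence $(Z_0,W^*)$ has a bounded subdensity, and each event $B$ in (T1) has probability at most $Kh^2$. Rounding all endpoints to multiples of $1/N$ gives polynomially many brackets $B^-\subset B\subset B^+$ with $P(B^+\setminus B^-)\le K/N$.

Let $e_k$, $k\in\mathbb Z^2$, be the Fourier basis of period $4L$. Apply Bernstein's inequality and a union bound to $\mathbf 1_{B^-}e_k(X^*)$ and $\mathbf 1_{B^+\setminus B^-}$. Since $Nh^2\ge\log N$, we obtain, with probability tending to one,
$$\sup_B\max_{|k|_\infty\le N}|(P_N-P_\theta)\mathbf 1_Be_k(X^*)|\le Kh\sqrt{\log N/N}.$$

On $B$ we have $X^*\in[0,2L]^2$. Extend $\alpha$ from this square by reflection to a periodic Lipschitz function. Its Fejér mean of order $N$ approximates it within $K\log N/N\le K\sigma h$. By Cauchy–Schwarz and Parseval's identity for $\nabla\alpha$, the coefficients of that mean have absolute sum at most $K\sqrt{\log N}$. This proves the bound for (T1). For (T2), the Dvoretzky–Kiefer–Wolfowitz inequality suffices. □

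Theorem 6.1 compares models with the same regression functions. The next lemma reduces our problem to that case.

**Lemma 4.2** *Let $\tilde\theta\in\Theta$. Let $(m,r)$ and $(\hat m,\hat r)$ satisfy (A1) and lie within $K\sigma$ of $(\tilde m,\tilde r)$ in $\|\cdot\|_a$. Obtain $P^\circ$ from $P_{\tilde\theta}$ by keeping $A_1,A_2,Z_0,G,\xi_1,\xi_2$ and recomputing $X_1,X_2$ from (2.1) with $(m,r)$. If $\varphi\in\mathcal T_h(m,r)$ and $\hat\varphi\in\mathcal T_h(\hat m,\hat r)$ have the same indices, then for large $n$,*
$$|P^\circ\varphi-P_{\tilde\theta}\hat\varphi|\le K\sigma/h.$$

**Proof.** Consider (T1). Evaluate $\hat\varphi$ on the original path and $\varphi$ on the recomputed one, and suppose that one of the values is nonzero. The corresponding $X^*$ lies in $[b/M,3L/2+2b]^2$. The inverse regression functions are $M$-Lipschitz, and $X_1\le X^*$ when $X^*$ is computed with the functions that generated the path. It follows that $X_1\in[a,2L]^2$ on both paths. Hence the two versions of $X_1$, and of $X_2$, differ by at most $K\sigma$.

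Suppose that the two versions of $\delta_i$ differ, for $i=1$ or $2$. Then $|Y_i-C_i|\le K\sigma$, while $Z_i$ lies within $Kh$ of one of two values determined by $Z_0$ and $R$. Since $X_i$ has a bounded conditional density, this has probability at most $K\sigma h$.

Otherwise the two versions of $X^*$, and of $W^*$, differ by at most $K\sigma$. The indicators in (T1) can then disagree only if $W^*$ falls in one of six strips of length $Kh$ and width $K\sigma$, determined by $Z_0$, the sides of $R$ and the ends of $T$. This again has probability at most $K\sigma h$. If both indicators equal one, the values differ by at most $K\sigma h^{-2}$, on an event of probability at most $Kh^2$.

These three contributions add up to at most $K\sigma/h$. For (T2), the same argument at time 1 gives $K\sigma$. □

**Proof of Theorem 4.1.** Since $m$ is 1-Lipschitz, $\check m\ge m$ on $[a,2L]$. Consider a grid of squares of side $\sigma$. By Lemma 2.1(i), a square contained in the region described there is missed by all $N$ blocks with probability at most $\exp(-\log^2N/K)$. Thus, with probability tending to one, $\check m\le m+K\sigma$ on $[a,2L]$. The same holds for $r$, which proves the first bound.

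Lemma 4.1, applied conditionally on the first $N$ blocks, now gives $D(\theta)\le Kh^s$. The selected parameter $\tilde\theta$ therefore has regression functions within $K\sigma$ of $(m,r)$, and
$$|P_\theta\hat\varphi-P_{\tilde\theta}\hat\varphi|\le Kh^s\qquad\text{for all }\hat\varphi\in\mathcal T_h(\hat m,\hat r).$$
Apply Lemma 4.2 once to $\tilde\theta$, and once to $\theta$, for which the recomputation changes nothing. This gives $|P_\theta\varphi-P^\circ\varphi|\le Kh^s$ on $\mathcal T_h(m,r)$. Theorem 6.1 with $\tilde P=P^\circ$ yields $\sup_{[0,L]^2}|\hat S-S|\le Kh^s$. The last assertion follows because $F_1=1-S(\cdot,0)$ is Lipschitz. □

**Remark 4.1** By integration by parts, the same rate holds for (1.1) when $\phi$ has bounded variation and is constant beyond $L$. We do not claim that the rate is optimal for these marginal quantities, nor that the estimator is easy to compute. The regularity of $f$ at the boundary is used in an essential way, so densities that vanish or explode there are not covered.

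## 5 Optimality of the rate

**Theorem 5.1** *Let $M$ be sufficiently large in terms of $s$ and $L$, and let $e_0,v_0\in(0,L)$ be distinct. There is a $c_0>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup_{\theta\in\Theta}P_\theta\Big(|\hat S(e_0,v_0)-S(e_0,v_0)|\ge c_0(n\log n)^{-s/(2s+2)}\Big)\ge\frac14,$$
*where the infimum is over all estimators based on $O_1,\dots,O_n$. The bound already holds in a submodel in which $m,r,F_1,F_2$ are known.*

**Proof.** *Step 1: the submodel.* Take $m(x)=r(x)=x/2$, $f_0(e,v)=\exp(-e-v)$ and $h=(n\log n)^{-1/(2s+2)}$. Let $\Phi$ be smooth and supported in $(-1,1)$, with $\Phi''(0)=1$. Put
$$\chi=h^3(\partial-1)(\partial-\tfrac12)(\partial+1)\,\Phi(\cdot/h).$$
This function is uniformly bounded, is supported in $[-h,h]$, and is orthogonal to $\exp(-w)$, $\exp(-w/2)$ and $\exp(w)$. Let
$$\psi(e,v)=\chi(e-e_0)\chi(v-v_0),\qquad f_u=f_0(1+u\psi),\qquad 0\le u\le\bar u=c_1h^{s-2},$$
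with $0<c_1\le1$. The margins of $f_u$ do not depend on $u$. The difference $S_u-S_0$ is $u$ times a product of two compactly supported functions whose $i$th derivatives are $O(h^{1-i})$. So all these models belong to $\Theta$ for large $n$, and $(S_{\bar u}-S_0)(e_0,v_0)\asymp c_1h^s$.

By Le Cam's two-point argument, it suffices to bound by $1/2$ the total variation distance between the laws of the data at $u=0$ and $u=\bar u$.

*Step 2: localization of the score.* By the coupling behind (4.1), the stationary laws of $(X_{-1},X_0)$ under $f_u$ and $f_0$ differ in total variation by at most $Ke^{-t/(3M)}+(t+1)\|f_u-f_0\|_1$, for every $t$. This can be made $o(1)$. We may therefore give $(X_{-1},X_0)$ and $\xi_{n+1}$ their laws under $f_0$, and let only $\xi_1,\dots,\xi_n$ have density $f_u$.

Let $\mathcal G_t$ be generated by $O_{t-1}$, $O_t$ and all $X_i$ with $i\ne t-1,t$. It contains the data. Put
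$$V_{ut}=\mathbb E_u\Big[\frac{\psi(\xi_t)}{1+u\psi(\xi_t)}\,\Big|\,\mathcal G_t\Big].$$
By the Markov property, $V_{ut}$ is a function of $(X_{t-2},O_{t-1},O_t,X_{t+1})$. It has mean zero given $\mathcal F_{t-2}$, so terms at distance three or more are uncorrelated. For every event $B$ determined by the data,
$$\Big|\frac{d}{du}P_u(B)\Big|=\Big|\mathbb E_u\Big[\mathbf 1_B\sum_{t=1}^nV_{ut}\Big]\Big|\le\big(5n\max_t\mathbb E_uV_{ut}^2\big)^{1/2}.\tag{5.1}$$

We show below that, uniformly in $X_{t-2}$,
$$\mathbb E_0[V_{0t}^2\mid X_{t-2}]\le Kh^6\log(1/h).\tag{5.2}$$
Let $\Lambda_i\in[1/2,2]$ be the likelihood ratio of $\xi_i$. Bayes' formula gives
$$V_{ut}=\frac{\mathbb E_0[\psi(\xi_t)\Lambda_{t-1}\Lambda_{t+1}\mid\mathcal G_t]}{\mathbb E_0[\Lambda_{t-1}\Lambda_t\Lambda_{t+1}\mid\mathcal G_t]}.$$
By Jensen's inequality, the numerator differs from $V_{0t}$ by a term with second moment at most $Ku^2h^4\le Kh^6$. Thus (5.2) also holds under $P_u$ for $V_{ut}$. Integrating (5.1) then bounds the total variation distance by $Kc_1h^{s+1}\sqrt{n\log n}+o(1)$, which is below $1/2$ for small $c_1$.

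*Step 3: proof of (5.2).* Write $V=V_{0t}$. Let $\zeta$ and $\zeta'$ be the hidden coordinates at times $t-1$ and $t$. Given $\mathcal G_t$, they have density proportional to $\exp(-(\zeta+\zeta')/2)$ on
$$\Pi=\{\zeta\ge\zeta_*,\ Z_t\le\zeta'\le\zeta^*,\ \xi_t\ge0\}.$$
Here $\zeta_*$ is the maximum of $Z_{t-1}$ and half the coordinate of $X_{t-2}$ that corresponds to $\zeta$, and $\zeta^*$ is twice the coordinate of $X_{t+1}$ that corresponds to $\zeta'$. By symmetry we assume $\delta_t=1$. Put $Q=\zeta^*-Z_t$, $J=[e_0-h,e_0+h]$ and $J'=[v_0-h,v_0+h]$.

If $\delta_{t-1}=0$, then $\xi_t=(Z_t-\zeta/2,\ \zeta'-Z_{t-1}/2)$ has conditionally independent coordinates. The first has density proportional to $\exp(w)$ on $[0,Z_t-\zeta_*/2]$. The second has density proportional to $\exp(-w/2)$ on $[(Z_t-Z_{t-1}/2)^+,\ \zeta^*-Z_{t-1}/2]$. By the orthogonality of $\chi$, $V=0$ unless
$$Z_t-\zeta_*/2\in J,\quad\text{and}\quad\zeta^*-Z_{t-1}/2\in J'\ \text{ or }\ Z_t-Z_{t-1}/2\in J'.\tag{5.3}$$
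On this event the two intervals have lengths at least $1/K$ and $(Q\wedge1)/K$. Therefore
$$|V|\le Kh\min\{1,\ h/(Q\wedge1)\}.\tag{5.4}$$

If $\delta_{t-1}=1$, then $\xi_t=(Z_t-Z_{t-1}/2,\ \zeta'-\zeta/2)$. The integral of $\psi$ over $\Pi$ is the difference of the integrals over the quadrants $\{\zeta\ge\zeta_*,\ \zeta'\le z\}$ with $z=\zeta^*$ and $z=Z_t$. On such a quadrant, the weight of $w=\zeta'-\zeta/2$ is a linear combination of $\exp(-w/2)$ and $\exp(w)$ for $w\le z-\zeta_*/2$, and is zero beyond. The integral therefore vanishes unless $z-\zeta_*/2\in J'$, in which case it extends over a triangle of area $O(h^2)$ at the corner. So $V=0$ unless
$$Z_t-Z_{t-1}/2\in J,\quad\text{and}\quad\zeta^*-\zeta_*/2\in J'\ \text{ or }\ Z_t-\zeta_*/2\in J'.\tag{5.5}$$
On this event, the part of $\Pi$ within a bounded distance of that corner has area at least $(Q\wedge1)/K$. Moreover, the support of $\psi$ meets $\Pi$ in area at most $KhQ$. Using the triangles when $Q>h$, and the last bound when $Q\le h$, we obtain (5.4) again.

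It remains to bound probabilities, conditionally on $X_{t-2}$. Each of $X_i$, $Y_i$, $C_i$ and $Z_i$ has a bounded density given $\mathcal F_{i-1}$. For $q\ge h$, the event
$$B_q=\big\{\,\big|\zeta_*-Z_{t-1}-2|e_0-v_0|\big|\le 6q\big\}$$
has probability at most $Kq$. Indeed, $e_0\ne v_0$, so for small $q$ the event forces $\zeta_*$ to be half a coordinate of $X_{t-2}$.

Under the first alternative in (5.3) or (5.5), $Z_t$ and $\zeta^*$ lie in $\mathcal F_{t-1}$-measurable intervals of length $2h$. If also $Q\le q$, then $B_q$ occurs and $\zeta'\in[Z_t,Z_t+q]$. Under the second alternative, $B_h$ occurs and $Z_t$ lies in such an interval. If also $Q\le q$, then both $\zeta'$ and $\zeta^*$ lie in $[Z_t,Z_t+q]$. Consequently
$$P(V\ne0)\le Kh^2,\qquad P(V\ne0,\ Q\le q)\le Kh^2q^2\quad(h\le q\le1).$$
Together with (5.4), a sum over dyadic values of $q$ gives (5.2). □

## 6 Appendix

This appendix proves the stability inequality used in Sections 3 and 4. It uses neither stationarity nor mixing. Fix $s\ge4$, $L>0$ and $M\ge2$.

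**Assumption (B).**

(B1) $m$ and $r$ are increasing bijections of $[0,\infty)$. On $[0,2L]$ their first derivatives lie in $[1/M,1-1/M]$ and their second derivatives are bounded by $M$.

(B2) $F$ and $\tilde F$ have densities supported in $[0,\infty)^2$. On $[0,3L]^2$, the $\mathcal C^s$ norms of $S,\tilde S$ are at most $M$, and $f,\tilde f\ge1/M$.

(B3) Under two laws $P$ and $\tilde P$, the pair $(Z_0,G)$ has on $A_j$ the subdensities $\omega_j(x)\gamma_{jx}(g)$ and $\omega_j(x)\tilde\gamma_{jx}(g)$, supported in $[b,2b]\times[0,\infty)$. The variables $X_1,X_2$ are generated by (2.1), with the same $m,r$ and with independent errors of law $F$ and $\tilde F$, respectively. The functions $\omega_j$ and $\gamma_{jx}$ satisfy (2.2), with $M_1=M$, and (2.3).

**Theorem 6.1** *Assume (B), and let $d=\sup_{\varphi\in\mathcal T_h(m,r)}|P\varphi-\tilde P\varphi|$. There is a $b_0\in(0,L/8]$, depending only on $s,L,M$, such that for $0<h\le b\le b_0$,*
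$$\sup_{[0,L]^2}|S-\tilde S|\le K'(d+h^s),$$
*where $K'$ depends only on $s,L,M,M_2,b$.*

It is important to separate two kinds of constants. Those denoted by $K$ depend only on $s,L,M$. Those denoted by $K'$ may also depend on $M_2$ and $b$.

Put $d_1=d+h^s$, and write $\Delta S=S-\tilde S$, and similarly for other quantities. We consider functions of $(x,e,v)\in[b,2b]\times\mathbb R^2$ and use the abbreviations
$$y=m(x)+e,\qquad c=r(x)+v,\qquad\Omega^+=\{c>y\},\qquad\Omega^-=\{y>c\}.$$
Squares always refer to $(e,v)$. The operators $\mathcal I_1,\mathcal I_2$ integrate from $0$ in $e$ and in $v$, and $*$ is convolution in $v$ over $[0,v]$.

Define
$$\|\psi\|=\sup h^{-2}\Big|\int\psi\;\mathbf 1(x\in J,\ y-c\in T,\ (e,v)\in R)\,\alpha(y,c)\,dx\,de\,dv\Big|,$$
with $J,T,\alpha$ as in (T1), and $R$ any rectangle in the plane with sides at most $h$. This norm is invariant under translations in $(e,v)$.

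A *multiplier* is a product of a bounded number of factors of the following kinds, with bounds $K'$:

- bounded functions of bounded variation of one of the variables $x$, $e$, $v$;
- bounded Lipschitz functions of $(y,c)$, extended to the plane if necessary;
- the indicators of $\Omega^+$ and $\Omega^-$.

A function of bounded variation is a signed mixture of indicators of intervals. Hence multiplication by a multiplier increases $\|\cdot\|$ by a factor of at most $K'$.

We write "$\psi\preceq B$ on $\Omega$" if
$$\mathbf 1_\Omega\psi=\nu+\varrho,\qquad\|\nu\|\le K'd_1,\qquad\sup|\varrho|\le KB.$$
For a function of $(e,v)$ on a square, let $|\psi|_h=\sup_Rh^{-2}|\int_R\psi|$, over rectangles in that square with sides at most $h$. If $\psi\preceq B$ on a square, then its average over $x$, with uniform weight or with weight proportional to $\omega_j$, satisfies $|\cdot|_h\le KB+K'd_1$.

**Lemma 6.1** *Let $2h\le l\le2L$, and let $\Omega$ be $[0,l]^2$ or $[0,l]^2\cap\Omega^-$. Let*
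$$\mathcal V\psi=k\psi+\int_0^vk_w\,\psi(x,e,v-w)\,dw,$$
*where $k$ and the $k_w$ are multipliers, uniformly in $w$, with absolute values at most $K$.*

*(i) If $\psi\preceq B$ on $\Omega$, then $\mathcal V\psi\preceq B$ on $\Omega$. The converse holds if $1/k$ is also a multiplier bounded by $K$.*

*(ii) Suppose that $k$ and the $k_w$ are functions of $e$ only, with variation at most $K$. Then $|\mathcal V\psi|_h\le K|\psi|_h$ on $[0,l]^2$. If $k\ge1/K$, then also $|\psi|_h\le K|\mathcal V\psi|_h$.*

*(iii) On $[0,l]^2$, $\ \sup|\psi|\le K(|\psi|_h+h^s\|\psi\|_{\mathcal C^s})$.*

**Proof.** The integral operator is a mixture of translations followed by multipliers, which gives the direct statements. For the converses, divide by $k$. The $i$th power of the integral operator is a mixture over $\{w_1+\dots+w_i\le l\}$, a set of volume $l^i/i!$. The Neumann series thus converges, with bound $K'$ for $\|\cdot\|$ and bound $K$ for the supremum norm and for $|\cdot|_h$. Only values on $\Omega$ are involved, since $\Omega$ is stable under decreasing $v$ towards $0$.

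For (iii), take a polynomial kernel on $[0,1]$ that reproduces at $0$ all polynomials of degree less than $s$. Use its tensor square with bandwidth $h$, oriented into $[0,l]^2$. The bias is at most $Kh^s\|\psi\|_{\mathcal C^s}$, and the kernel is a signed mixture, of mass at most $K$, of functions $h^{-2}\mathbf 1_R$. □

**Proof of Theorem 6.1.** Let $E(\ell)=\sup_{e,v\le\ell}|\Delta S(e,v)|$ and $\kappa=1/(6M)$. We shall prove that
$$E(\ell)\le K_0\,\ell\,E((1-\kappa)\ell)+K'd_1\qquad\text{for }2b/\kappa\le\ell\le L,\tag{6.1}$$
where $K_0$ depends only on $s,L,M$.

This suffices. Take $\ell_0=\min(L,1/(2K_0))$ and $b_0=\kappa\ell_0/2$. Since $E$ is nondecreasing, (6.1) gives $E(\ell_0)\le2K'd_1$. A fixed number of further applications of (6.1) then bounds $E(L)$.

Fix $\ell$, and put $\tau=\kappa\ell\ge2b$, $l_i=\ell+i\tau$ and $E_-=E(\ell-\tau)$. Then $l_4\le3L/2$. On $[0,l_4]^2$ we have $y,c\le l_5\le2L$, and
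$$m(y),\ r(c)\le(1-6\kappa)(1+5\kappa)\ell\le\ell-\tau.\tag{6.2}$$
We work on $A_1$ and drop the index $j$. Exchanging the roles of $Y$ and $C$ gives the corresponding statements on $A_2$.

*Step 1: recovering the hidden coordinate.* The subdensity of $(Z_0,W)$ is $\omega\mu$, where $\mu=f*\gamma_x$. By (B2) and (2.2), on $[0,l_4]^2$ the function $\mu$ is $K$-Lipschitz in $(e,v)$ and bounded by $K\ell$. Define
$$H^+=\mathcal I_2(\mathbf 1_{\Omega^+}\mu),\qquad H^-=\mathcal I_1(\mathbf 1_{\Omega^-}\mu).$$

Put $\beta=-\partial_2S$. Given $X_1=(y,c')$, the subdensity of $Z_2$ on $\{\delta_2=0\}$ is $\beta(z-m(y),z-r(c'))$ for $z\ge r(c')$. So the subdensity of $(Z_0,W^*)$ on $\Omega^+$ is $\omega(x)r'(c)\mathcal B_SH^+$, where, in the coordinates $(y,c)$,
$$\mathcal B_SH=\int_{c'\le c}\beta\big(r(c)-m(y),\,r(c)-r(c')\big)\,H(x,y,dc').$$
By (T1),
$$\mathcal B_{\tilde S}\Delta H^++\mathcal B_{\Delta S}H^+\preceq0\quad\text{on }[0,l_4]^2.\tag{6.3}$$

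The second term in (6.3) is the Stieltjes integral of $\mathbf 1_{\Omega^+}\mu/r'$ with respect to
$$c'\mapsto\Delta S\big(r(c)-m(y),\,r(c)-r(c')\big).$$
The integrand has supremum and variation at most $K\ell$. By (6.2), the integrator is bounded by $E_-$. Integration by parts bounds this term by $K\ell E_-$.

Integration by parts also shows that $\mathcal B_{\tilde S}$ has the form $\mathcal V$, with
$$k=\tilde\beta(r(c)-m(y),0),\qquad k_w=r'(c-w)\,\partial_2\tilde\beta\big(r(c)-m(y),\,r(c)-r(c-w)\big).$$
These functions are bounded and Lipschitz in $(y,c)$, and $k\ge\int_{2L}^{3L}\tilde f(e,0)\,de\ge L/M$. So Lemma 6.1(i) applies. The same argument in the variable $e$ applies to $H^-$. Therefore
$$\Delta H^+\preceq\ell E_-\quad\text{and}\quad\Delta H^-\preceq\ell E_-\qquad\text{on }[0,l_4]^2.\tag{6.4}$$

*Step 2: the margins and the primitives of $F$.* Average over $x$ with weight $\omega/\int\omega$, under both laws, and let $\bar\gamma$ be the average of $\gamma_x$. It satisfies (2.2). Up to the factor $1/\int\omega$, the distribution function of $W$ on $A_1$ and its two margins are
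$$F*\bar\gamma,\qquad F_1\textstyle\int\bar\gamma,\qquad F_2*\bar\gamma.\tag{6.5}$$

The first function is the average of $\mathcal I_1H^++\mathcal I_2H^-$. For $e\le l_3$, the second is the sum of the observable term
$$P(A_1,\ \delta_1=1,\ Z_1-m(Z_0)\le e)\big/\textstyle\int\omega$$
and the average of $\int_0^{l_4}H^-\,dv$. Here we use that $v<e+\tau$ on $\Omega^-$. The third function has the analogous decomposition with $H^+$.

By (6.4) and (T2), the differences of the three functions in (6.5) have $|\cdot|_h$-norm at most
$$B_1=K\ell^2E_-+K'd_1$$
on $[0,l_3]^2$. We let the constants in $B_1$ change from line to line.

We have $\int\bar\gamma\ge1/K$ by (2.2), and $|\int\Delta\bar\gamma|\le K'd$ by (T2). It follows that $|\Delta F_1|_h\le B_1$. By symmetry, $|\Delta F_2|_h\le B_1$.

Next put $\Lambda=\mathcal I_2^2\Delta\bar\gamma$. Then
$$\Delta(F_2*\bar\gamma)-\Delta F_2*\bar\gamma=\tilde F_2'(0)\Lambda+\tilde F_2''*\Lambda .$$
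Since $\tilde F_2'(0)\ge L/M$, Lemma 6.1(ii) gives $|\Lambda|_h\le B_1$. Similarly,
$$\Delta(F*\bar\gamma)=\big\{\bar\gamma(0)\,\mathcal I_2\Delta F+\bar\gamma'*\mathcal I_2\Delta F\big\}+\big\{\partial_2\tilde F(e,0)\Lambda+\partial_2^2\tilde F*\Lambda\big\}.$$
The second bracket has norm at most $B_1$, so Lemma 6.1(ii) gives $|\mathcal I_2\Delta F|_h\le B_1$. By symmetry and Lemma 6.1(iii),
$$|\Delta F_1|+|\Delta F_2|+|\mathcal I_1\Delta F|+|\mathcal I_2\Delta F|\le K\ell^2E_-+K'd_1\quad\text{on }[0,l_3]^2.\tag{6.6}$$

*Step 3: the law of the gap.* For $0\le t\le\tau$, write $\nabla_t\psi(e,v)=\psi(e+t,v)-\psi(e,v)$ and
$$p_{e,t}(v)=\int_e^{e+t}\tilde f(e',v)\,de',\qquad\Gamma_x=\mathcal I_2\gamma_x.$$
The set $\Omega^-$ is stable under increasing $e$. On it, therefore, $\nabla_tH^-=\int_e^{e+t}\mu\,de'$. Taking differences and integrating by parts, we get on $\Omega^-$
$$\nabla_t\Delta H^-=\big\{\gamma_x(0)\nabla_t\Delta F+\gamma_x'*\nabla_t\Delta F\big\}+\big\{p_{e,t}(0)\Delta\Gamma_x+p_{e,t}'*\Delta\Gamma_x\big\}.\tag{6.7}$$

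Take $t=\tau$ and $v\le\ell$, and integrate (6.7) over $e\in[l_1,l_2]$. All these points belong to $\Omega^-$. Regard the result as a function on $[0,\ell]^2$ that is constant in $e$. This operation is a multiplier followed by a mixture of translations. So by (6.4), the left side is $\preceq\ell^2E_-$.

The integral of $\nabla_\tau\Delta F$ is a combination of values of $\mathcal I_1\Delta F$ on $[0,l_3]^2$. By (6.6), the first bracket is then also $\preceq\ell^2E_-$. In the second bracket, the leading coefficient becomes a constant that is at least $\tau^2/M$, and the kernel is bounded by $K\tau^2$. Dividing by $\tau^2=\kappa^2\ell^2$ and applying Lemma 6.1(i), we find
$$\Delta\Gamma_x\preceq E_-\quad\text{on }[0,\ell]^2.\tag{6.8}$$

*Step 4: the joint distribution.* Return to (6.7), now on $[0,\ell]^2\cap\Omega^-$ and for any $t\in[0,\tau]$. The coefficients in the second bracket are bounded by $K\ell$ and are Lipschitz in $e$. By (6.8), that bracket is $\prece q\ell E_-$, and by (6.4) so is the left side. By (2.2) and (2.3), Lemma 6.1(i) applies to the first bracket. Hence $\nabla_t\Delta F\preceq\ell E_-$ on this set, uniformly in $t$.

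Now use the identity
$$\Delta F=\frac1\tau\nabla_\tau\mathcal I_1\Delta F-\frac1\tau\int_0^\tau\nabla_t\Delta F\,dt .$$
Together with (6.6), it shows that $\Delta F\preceq\ell E_-$ on $[0,\ell]^2\cap\Omega^-$. The argument on $A_2$ gives the same on $[0,\ell]^2\cap\Omega^+$.

Add the two statements, average over $x$, and apply Lemma 6.1(iii). This gives
$$\sup_{[0,\ell]^2}|\Delta F|\le K\ell E_-+K'd_1 .$$
Since $\Delta S=\Delta F-\Delta F_1-\Delta F_2$, this bound and (6.6) prove (6.1). □
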